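\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\rs}{\mathbin{\llcorner}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{\bf The range of flat norm minimizers in arbitrary codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The flat norm with scale denoises a $k$-current $T$ in $\R^n$ by minimizing $\M(X)+\lambda\M(S)$ over decompositions $T=X+\partial S$. For $T=\partial\Omega$ this is the $L^1$TV functional, which by a theorem of Vixie acts only within distance $n/\lambda$ of the data. We show that in general no such radius exists, and we find the law that replaces it. Integral minimizers lie within distance about $\lambda^{-1}\sqrt{2(k+1)\log(\lambda^k\M(T))}$ of $T$, whatever $n$ is. This bound is sharp up to an absolute constant for every $k\ge1$. The growth $\sqrt{\log\M(T)}$ occurs in a fixed $\R^n$ once $k$ and $n-k$ are large. For binary (mod 2) shapes a finite radius does exist in every codimension. We also show that a submanifold of reach greater than $(k+1)/\lambda$ is recovered from any noise of locally small volume.
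\end{abstract}

\section{Introduction}

Many of the shapes found in data are not boundaries of regions. Fibers and vessels are curves in space, and large data sets are often modeled by submanifolds of high codimension. One of the first things to ask of a method for denoising such shapes is that it leave alone the places where there is no data.

For boundaries of regions this is well understood. On a binary image $\Omega\subset\R^n$, the $L^1$TV functional of Chan and Esedo\=glu \cite{CE} is
\begin{equation}\label{eq:l1tv}
\Per(\Sigma)+\lambda|\Sigma\vartriangle\Omega|.
\end{equation}
Vixie \cite{V} proved two theorems about its minimizers. By the first, some minimizer agrees with $\Omega$ on every ball of radius $n/\lambda$ that lies in $\Omega$ or in its complement. By the second, the conclusion survives on a slightly smaller ball if a slightly larger one is corrupted by noise of small volume. Further geometric properties of minimizers were found by Allard \cite{A2}, by Duval, Aujol and Gousseau \cite{DAG}, and by Alvarado and Vixie \cite{AV}.

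Morgan and Vixie \cite{MV} observed that minimizing \eqref{eq:l1tv} is the case $T=\partial\Omega$ of the problem
\begin{equation}\label{eq:flat}
\min\{\M(X)+\lambda\M(S)\;:\;T=X+\partial S\},
\end{equation}
which defines the \emph{flat norm with scale}. Here $T$ is a $k$-current in $\R^n$, $X$ is the denoised shape, and $S$ records what has been changed. They proposed \eqref{eq:flat} as a denoising method in every codimension. Its discretization and the integrality of its solutions have since been studied \cite{IKV1,IKV2}. The geometric results above, however, all concern codimension one. The proofs in \cite{V} compare $\Sigma$ with its union with a ball, and that comparison has no counterpart for a curve in space.

In this paper we study what becomes of the two theorems of \cite{V} for the problem \eqref{eq:flat}. The first is false in general. There are cycles in a fixed $\R^n$ which miss arbitrarily large balls, and whose unique minimizers, for a fixed $\lambda$, pass through the centers. It is replaced by a sharp Gaussian law, and it remains true with binary coefficients. The second has an analog in every codimension, with $(k+1)/\lambda$ in place of $n/\lambda$.

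Section~\ref{sec:results} states the results, and Section~\ref{sec:cal} collects the facts about calibrations that we need. The positive results are proved by comparison arguments in Section~\ref{sec:comp}. Section~\ref{sec:free} gives explicit examples in which $n$ is allowed to grow. Section~\ref{sec:fixed}, which contains most of the work, gives the examples with $n$ fixed. We close in Section~\ref{sec:disc} with related work and the cases that remain open.

\section{Main Results}\label{sec:results}

Throughout, $1\le k<n$ and all currents have compact support. Unless we say otherwise, $T\neq0$, $X$ and $S$ are rectifiable with integer multiplicities. The \emph{range} of a minimizer $(X,S)$ of \eqref{eq:flat} is
\[
\mathcal R=\max\{\dist(x,\spt T):x\in\spt X\cup\spt S\}.
\]
Informally:
\begin{enumerate}
\item[(1)] to produce range $\mathcal R$, the input needs mass of order $\exp\big(\lambda^2\mathcal R^2/(2k+2)\big)$;
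\item[(2)] a Gaussian amount of mass can be enough, even in a fixed space;
\item[(3)] binary inputs have bounded range, and noisy submanifolds of large reach are recovered.
\end{enumerate}
The precise statements are as follows.

\begin{thm}\label{th:upper}
There is a constant $C_k$, depending only on $k$, such that every minimizer satisfies
\[
\mathcal R^2\le\frac{2(k+1)}{\lambda^2}\,\log\Big(C_k\big(1+\lambda^k\M(T)\big)\Big).
\]
\end{thm}

\begin{thm}\label{th:free}
There is an absolute constant $c>0$ with the following property. For every $k\ge1$, every $\lambda>0$ and all sufficiently large $\Lambda$, there is an integral $k$-cycle $T$ in some $\R^n$, with $\lambda^k\M(T)\le\Lambda$, whose minimizer is unique and satisfies
\[
\mathcal R^2\ge \frac{c\,(k+1)}{\lambda^2}\log\Lambda .
\]
\end{thm}

\begin{thm}\label{th:fixed}
There are integers $k_0,q_0$ and a constant $c>0$ with the following property. Fix $k\ge k_0$, $n\ge k+q_0$ and $\lambda>0$. For all sufficiently large $\Lambda$, there is an integral $k$-cycle $T$ in $\R^n$, with $\lambda^k\M(T)\le\Lambda$, whose minimizer is unique and satisfies
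\[
\mathcal R^2\ge c\,\lambda^{-2}\log\Lambda .
\]
If the integral current $T$ is allowed to have boundary, we can arrange in addition that a point of $\spt X$ lies this far from $\spt T$.
\end{thm}

\begin{thm}\label{th:modp}
Pose \eqref{eq:flat} for rectifiable chains modulo an integer $p\ge2$. Then every minimizer satisfies $\mathcal R\le C(n,k,p)/\lambda$.
\end{thm}

\begin{thm}\label{th:recover}
Given $\tau>(k+1)/\lambda$ and $\epsilon>0$, there is $\delta=\delta(n,k,\lambda,\tau,\epsilon)>0$ with the following property. Let $\mathcal M\subset\R^n$ be a smooth closed oriented $k$-dimensional submanifold of reach greater than $\tau$. Let $T=[\mathcal M]+\partial Z$, where $Z$ is an integral current with mass at most $\delta$ in each ball of radius $\tau$. Then for every minimizer, $X$ is a $C^1$ submanifold of multiplicity one, it lies within $\epsilon$ of $\mathcal M$, and nearest point projection maps it diffeomorphically onto $\mathcal M$. If $Z=0$, then $X=[\mathcal M]$.
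\end{thm}

\begin{rem}
The minimizers in Theorems~\ref{th:free} and~\ref{th:fixed} remain the unique minimizers when $X$ and $S$ range over all real currents of finite mass, as they do in \cite{MV}.
\end{rem}

\begin{rem}\label{rem:curve}
For $k=1$ there is a very simple example. The curve
\[
t\mapsto\big(e^{it},e^{2it},e^{4it},\dots,e^{2^{\nu-1}it}\big)\in\C^\nu
\]
has length less than $2^{\nu+2}$ and lies at distance $\sqrt\nu$ from the origin. For all $\lambda$ below an absolute constant, its minimizer has $X=0$, and $S$ is a holomorphic disk through the origin.
\end{rem}

\begin{rem}
The threshold in Theorem~\ref{th:recover} is sharp, since a round $k$-sphere of radius less than $(k+1)/\lambda$ has $X=0$. The current $Z$ plays the role of the flipped pixels. No bound is placed on its total mass, on its distance from $\mathcal M$, or on the mass of $\partial Z$.
\end{rem}

\section{Currents and Calibrations}\label{sec:cal}

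Our reference for currents is \cite{F}. We write $\|S\|$ for the mass measure of $S$ and $\|\phi\|$ for the pointwise comass of a form. The open ball of radius $r$ about the origin is $B_r$, the volume of the unit $k$-ball is $\alpha_k$, and $\D\subset\C$ is the closed unit disk. The K\"ahler form of $\C^\nu$ is $\omega$. A dilation by $t$ carries minimizers for $\lambda$ to minimizers for $\lambda/t$, and it preserves $\lambda\mathcal R$ and $\lambda^k\M(T)$. So it suffices to prove each theorem for one value of $\lambda$.

Our examples are products. Their calibrations are estimated by averaging over a uniformly random $t\in\{\pm1\}^m$.

\begin{lem}\label{lem:signs}
Let $E_1\oplus\dots\oplus E_m$ be an orthogonal sum. For each $i$ let $\phi_i$ be a covector and $\beta_i$ a $2$-covector on $E_i$, with $\|\beta_i\|\le1$. Then:
\begin{enumerate}
\item $\|\bigwedge_i\beta_i\|\le1$ and $\|\sum_i\phi_i\wedge\bigwedge_{j\ne i}\beta_j\|\le(\sum_i|\phi_i|^2)^{1/2}$.
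\item Suppose each $E_i$ is complex, with K\"ahler form $\omega_i$, and put $\Theta=\bigwedge_i\omega_i$. Let $\xi$ be a unit simple $2m$-vector, $P$ the orthogonal projection onto its plane, and $D_t=\bigoplus_i t_i\,\mathrm{Id}_{E_i}$. Then, in operator norm,
\[
\E\|D_tP-PD_t\|\le2\sqrt{1-\Theta(\xi)^2}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $\beta_t=\sum t_i\beta_i$ and $\phi_t=\sum t_i\phi_i$. The two forms are the averages of $t_1\cdots t_m$ times $\beta_t^m/m!$ and times $\phi_t\wedge\beta_t^{m-1}/(m-1)!$. We have $\|\beta_t\|\le1$. Hence the restriction of $\beta_t$ to any subspace is $\sum_a c_a\,e^{2a-1}\wedge e^{2a}$ in some orthonormal basis, with $0\le c_a\le1$. Both bounds follow.

(2) The form $\omega_t=\sum t_i\omega_i$ is the K\"ahler form of the complex structure $J_t=\sqrt{-1}\,D_t$. Let $c(t)$ be the least of the numbers $c_a$ for its restriction to the plane of $\xi$. The argument for (1) gives $|\Theta(\xi)|\le\E\,c(t)$. Moreover
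\[
\|J_tP-PJ_t\|^2=\|(I-P)J_tP\|^2=1-c(t)^2 .
\]
So $\E\|J_tP-PJ_t\|\le\sqrt{1-\Theta(\xi)^2}$. Now use $D_{tt'}=-J_tJ_{t'}$ with $t,t'$ independent.
\end{proof}

Call an integral $2m$-current $S_0$ in $\C^\nu$ \emph{algebraic} if it is carried by an irreducible algebraic variety of complex dimension $m\ge1$ and has the complex orientation. For a current $S$ in $\C^\nu\times\R^j$, let $S_y$ be its slice over $y\in\R^j$. Write $dy$ for the volume form of $\R^j$. We allow $j=0$.

\begin{lem}\label{lem:unique}
Let $S_0$ be algebraic, let $Q\subset\R^j$ be a bounded Lipschitz domain, and put $S=S_0\times[Q]$. Suppose $S'$ is a real normal current with $\M(S')\le\M(S)$, and $\partial(S'_y)=\partial(S_y)$ for almost every $y$. Then $S'=S$.
\end{lem}

\begin{proof}
First let $j=0$. The exact form $\omega^m/m!$ calibrates $S_0$, so it also calibrates $S'$. By Wirtinger's inequality, $\M(S')=\M(S_0)$ and the orienting vector of $S'$ is almost everywhere a convex combination of complex planes.

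Let $V$ be the variety, let $q$ be a polynomial vanishing on $V$, and put $H=(q,qx_1,\dots,qx_\nu)$. The form $H^*\omega\wedge\omega^{m-1}$ is exact, so $S'$ and $S_0$ give it the same value, namely zero. It is nonnegative on complex planes. It is positive on them where $q\ne0$, since $H$ is an immersion there. Hence $\spt S'\subset V$.

The regular part of $V$ is connected and unbounded, so the compactly supported cycle $S'-S_0$ vanishes on it by the constancy theorem \cite[4.1.31]{F}. The singular part is $H^{2m}$-null, so $S'=S_0$ by \cite[4.1.20]{F}.

For $j>0$, Wirtinger's inequality gives $\M(S'_y)\ge\M(S_y)$, and therefore
\[
\M(S)\le\int\M(S'_y)\,dy=\M(S'\rs dy)\le\M(S')\le\M(S).
\]
By the first case, $S'_y=S_y$ for almost every $y$. The equality $\M(S'\rs dy)=\M(S')$ forces the orienting vector of $S'$ to be a convex combination of planes containing $\R^j$. So $S'$ is determined by $S'\rs dy$, that is, by its slices.
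\end{proof}

\begin{cor}\label{cor:cal}
Let $S_0$ be algebraic. Suppose $\phi$ is a $C^1$ form with $S_0(d\phi)=\M(S_0)$, and that $\|\phi\|\le A$ and $\|d\phi\|\le1$ on a closed convex set $\mathcal K\supset\spt S_0$. Let $Q\subset\R^j$ be a cube and $S=S_0\times[Q]$. If $\lambda<1/A$, then $(0,S)$ is the unique minimizer for $T=\partial S$, even among real currents.
\end{cor}

\begin{proof}
Let $T=X'+\partial S'$ have cost at most $\lambda\M(S)$. Nearest point projection onto $\mathcal K\times\R^j$ fixes $T$ and does not increase mass. Wedging with $dy$ does not increase comass. Hence
\[
\M(X')+\lambda\M(S')\le\lambda\M(S)=\lambda T(\phi\wedge dy)\le\lambda A\,\M(X')+\lambda\M(S').
\]
So $X'=0$, and Lemma~\ref{lem:unique} applies.
\end{proof}

Both statements persist when the ambient space is enlarged by a factor $\R^l$. We regard $\C^\nu\times\R^l$ as a subspace of $\C^{\nu+l}$ and pull the forms back by the projection.

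\section{The Comparisons: proofs of Theorems~\ref{th:upper}, \ref{th:modp} and~\ref{th:recover}}\label{sec:comp}

In this section $\lambda=1$, the pair $(X,S)$ is a minimizer, and $\mu=\|X\|+\|S\|$.

\begin{lem}\label{lem:gauss}
Let the coefficients be integers or integers modulo $p$. Suppose $0\in\spt\mu$, $\rho\ge3$, and $B_\rho$ misses $\spt T$. Then
\[
\mu(B_\rho)\ge c_k\exp\Big(\frac{\rho^2}{2(k+1)}\Big),
\]
where $c_k>0$ depends only on $k$.
\end{lem}

\begin{proof}
For $r\le\rho$ put $e(r)=\mu(B_r)$ and
\[
J(r)=\int_0^r s\,e(s)\,ds=\frac12\int_{B_r}(r^2-|x|^2)\,d\mu .
\]
Let $x^\top$ be the projection of $x$ onto the tangent plane of $X$ or of $S$, as appropriate. We make two comparisons.

The first deletes $S\rs B_s$. For almost every $s<\rho$,
\begin{equation}\label{eq:slice}
\partial(S\rs B_s)=\sigma_s-X\rs B_s,
\end{equation}
where $\sigma_s$ is the slice of $S$ by the sphere. So the deletion replaces $X\rs B_s$ by $\sigma_s$, and minimality gives $e(s)\le\M(\sigma_s)$. Multiplying by $s$ and using the coarea formula, we get
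\begin{equation}\label{eq:cut}
J(r)\le\int_{B_r}|x^\top|\,d\|S\| .
\end{equation}

The second moves $X$ and $S$ by the flow of $\chi(|x|)x$, where $\chi\ge0$ is nonincreasing and vanishes near $\rho$. The flow fixes $T$, so the first variation is zero:
\begin{equation}\label{eq:stat}
\int|\chi'|\frac{|x^\top|^2}{|x|}\,d\mu=k\int\chi\,d\|X\|+(k+1)\int\chi\,d\|S\| .
\end{equation}
Approximating $\chi=\frac12(r^2-|x|^2)_+$ gives $\int_{B_r}|x^\top|^2\,d\|S\|\le(k+1)J(r)$. By \eqref{eq:cut} and Cauchy--Schwarz, $J^2\le(k+1)Je$. Thus
\begin{equation}\label{eq:mono}
J(r)\le(k+1)\,e(r).
\end{equation}
Since $J'=re$ almost everywhere, $J(r)\exp(-r^2/(2k+2))$ is nondecreasing.

It remains to bound $J(3)\ge\frac52e(2)$ from below. Identity \eqref{eq:stat}, centered at any point $y$, shows in the usual way that $r^{-k}\mu(B_r(y))$ is nondecreasing while the ball misses $\spt T$. If $B_1$ meets $\spt X$, it contains a point $y$ at which $X$ has density at least one, and then $e(2)\ge\mu(B_1(y))\ge\alpha_k$. Otherwise $S$ is stationary in $B_1$ and $0\in\spt S$, so $e(1)\ge\alpha_{k+1}$. The lemma now follows from \eqref{eq:mono} at $r=\rho$.
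\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Comparison with $(T,0)$ gives $\mu(\R^n)\le\M(T)$. If $\mathcal R\ge3$, apply Lemma~\ref{lem:gauss} with $\rho=\mathcal R$ at a point where the range is attained. The case $\mathcal R<3$ is covered by the choice of $C_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:modp}]
Suppose $0\in\spt\mu$ and $B_\rho$ misses $\spt T$. We will show that $e(\rho/2)\le C\rho^k$, with constants depending on $n,k,p$. Lemma~\ref{lem:gauss} then bounds $\rho$.

For almost every $r<\rho$, the boundary of $\sigma_r$ is a slice of $X$, up to sign. So $\M(\sigma_r)+\M(\partial\sigma_r)\le e'(r)$. Apply the deformation theorem modulo $p$ \cite[4.2.9, 4.2.26]{F} with a grid of side $h\rho$, where $0<h\le1$. It gives $\sigma_r=P+X_1+\partial S_1$, where
\[
\M(S_1)\le Ch\rho\,\M(\sigma_r),\qquad \M(X_1)\le Ch\rho\,\M(\partial\sigma_r),
\]
and $P$ is a sum of $k$-faces of the grid lying in $B_{C\rho}$. Multiplicities are at most $p$, so $\M(P)\le C\rho^kh^{k-n}$.

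By \eqref{eq:slice} we may replace $X\rs B_r$ by $P+X_1$ and $S\rs B_r$ by $S_1$. For $u(t)=\rho^{-k}e(\rho t)$, minimality therefore gives
\[
u(t)\le C_1h^{k-n}+C_1h\,u'(t)
\]
for almost every $t\in(0,1)$ and all $h\in(0,1]$. If $u(1/2)\le2C_1$ we are done. Otherwise, for $t>1/2$ choose $h=(2C_1/u(t))^{1/(n-k)}$. We find that the positive nonincreasing function $u^{-1/(n-k)}$ has derivative at most $-c$ almost everywhere in $(1/2,1)$. Hence $u(1/2)^{-1/(n-k)}\ge c/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:recover}]
Let $r(x)=\dist(x,\mathcal M)$ and let $\pi$ be the nearest point projection. Define
\[
\phi=(1-r/\tau)_+^{k+1}\,\pi^*\mathrm{vol}_{\mathcal M}.
\]
Since $\|D\pi\|\le(1-r/\tau)^{-1}$ for $r<\tau$ \cite[4.8]{F0}, this Lipschitz form satisfies $\|\phi\|\le1$ and $\|d\phi\|\le\lambda_0:=(k+1)/\tau<1$. Put $Y=S-Z$, so that $X=[\mathcal M]-\partial Y$. Mollifying $\phi$ shows that for $C^1$ functions $f$,
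\begin{equation}\label{eq:stokes}
|\partial Y(f\phi)|\le\int(\lambda_0|f|+|\nabla f|)\,d\|Y\| .
\end{equation}

Fix $x_0$. Put $\eta=(1-\lambda_0)/3$ and $h=\exp(-\eta\sqrt{1+|x-x_0|^2})$, so that $|\nabla h|\le\eta h$. On $\{h>s\}$ replace $S$ by $Z$. This replaces $X$ by $[\mathcal M]$ on the same set and adds a slice of $Y$. Integrating the resulting inequality over $s$ gives
\[
\int h\,d\|X\|+\int h\,d\|S\|\le\int_{\mathcal M}h+\int h\,d\|Z\|+\eta\int h\,d\|Y\| .
\]
By \eqref{eq:stokes}, $\int_{\mathcal M}h\le X(h\phi)+(\lambda_0+\eta)\int h\,d\|Y\|$. Also $\|Y\|\le\|S\|+\|Z\|$. Therefore
\[
\int h\,(1-\phi(\vec X))\,d\|X\|+\eta\int h\,d\|Y\|\le2\int h\,d\|Z\|\le C\delta .
\]
If $Z=0$, this gives $Y=0$. In general we combine it with \eqref{eq:stokes}. For $f$ supported in any ball of radius $\tau$, we get
\begin{equation}\label{eq:weak}
\Big|\int f\,d\|X\|-\int_{\mathcal M}f\Big|\le C\delta\,\|f\|_{C^1},\qquad C=C(n,k,\tau).
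\end{equation}

Next, $X$ is a cycle. We may move it by any flow and subtract the swept out current from $S$. So its generalized mean curvature is at most $1$, and $\|X\|(B_s(x))\ge e^{-s}\alpha_ks^k$ for $x\in\spt X$. In a ball of radius $s\ll\tau$ centered on $\mathcal M$, the manifold is a graph of slope $O(s/\tau)$. Applying \eqref{eq:weak} to bump functions, we see that the Hausdorff distance between $\spt X$ and $\mathcal M$ tends to zero with $\delta$, uniformly in $\mathcal M$ and $Z$. If we fix $s$ small and then take $\delta$ small, the ratios $\|X\|(B_s(x))/\alpha_ks^k$ for $x\in\spt X$ are also as close to $1$ as we wish.

Allard's regularity theorem \cite{A1} now shows that in $B_{cs}(x)$ the current $X$ is a single $C^1$ graph of small slope and multiplicity one. For small $\delta$ its distance from $\mathcal M$ is much less than $s$, so its tangent planes are close to those of $\mathcal M$. Thus $\pi$ is an injective immersion on this graph. Two points of $\spt X$ with the same projection lie in one such graph, so $\pi$ is injective on $\spt X$. Its image is open and closed and meets every component of $\mathcal M$.
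\end{proof}

\section{The Case of Growing $n$: proof of Theorem~\ref{th:free}}\label{sec:free}

Let $\nu\ge2$, $\gamma(z)=(z,z^2,z^4,\dots,z^{2^{\nu-1}})$ and $S_1=\gamma_\#[\D]$. The usual primitive of $\omega$ has size about $\sqrt\nu$ on $\partial S_1$. We need a calibration whose primitive is bounded independently of $\nu$.

\begin{lem}\label{lem:lac}
There is a $C^1$ $1$-form $\phi$ on $\C^\nu$ such that $S_1(d\phi)=\M(S_1)$, and such that $|\phi|\le A$ and $\|d\phi\|\le1$ on $\D^\nu$. Here $A$ is an absolute constant.
\end{lem}

\begin{proof}
Define $w:\C^\nu\to\C^{\nu-1}$ by $w_j=x_{j+1}-x_j^2$. It vanishes on the curve, and $\|Dw\|\le3$ on $\D^\nu$. In any dimension write $\vartheta=\frac12\sum\im(\bar x_j\,dx_j)$, so that $d\vartheta=\omega$. Put
\[
\alpha=\vartheta+\frac12\,d\sum_{j<\nu}\im(\bar x_j^2x_{j+1})-\frac19w^*\vartheta,
\qquad d\alpha=\omega-\frac19w^*\omega .
\]
We claim that $|\alpha|^2\le C_0(1+|w|^2)$ on $\D^\nu$, with $C_0$ absolute. The last term of $\alpha$ has norm at most $|w|/6$. The first two add up to $\frac12\sum\im(c_j\,dx_j)$, where $|c_1|\le3$, $|c_\nu|\le2$, and for $1<j<\nu$
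\[
c_j=\bar x_j+\bar x_{j-1}^2-2x_j\bar x_{j+1}
=2\bar x_j(1-|x_j|^2)-\bar w_{j-1}-2x_j\bar w_j .
\]
So it suffices to bound $\sum_{j<\nu} q_j^2$, where $r_j=|x_j|$ and $q_j=r_j(1-r_j)$. We have $r_{j+1}=r_j-q_j+\epsilon_j$ with $|\epsilon_j|\le|w_j|$. The function $U(r)=r^2/2-r^3/3$ satisfies $U'(r_j)=q_j$ and $U''\le1$ on $[0,1]$. Hence
\[
U(r_{j+1})-U(r_j)\le q_j(\epsilon_j-q_j)+\tfrac12(\epsilon_j-q_j)^2=\tfrac12(\epsilon_j^2-q_j^2).
\]
Summing gives $\sum_{j<\nu}q_j^2\le|w|^2+\frac13$, which proves the claim.

Now choose $\epsilon$ with $72C_0\epsilon^2=1$ and set
\[
\phi=\chi\alpha,\qquad \chi=\cos^2\min\{\epsilon\log(1+|w|^2),\,\pi/2\}.
\]
Since $\chi$ vanishes once $|w|$ exceeds an absolute constant, $|\phi|\le A$. Let $a,b$ be orthonormal, and put $p^2=|Dw\,a|^2+|Dw\,b|^2$. The Hermitian form $|v|^2-\frac19|Dw\,v|^2$ is nonnegative, so Cauchy--Schwarz gives $d\alpha(a,b)\le1-p^2/18$. Also $|(d|w|^2\wedge\alpha)(a,b)|\le2|w||\alpha|p$. Therefore
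\[
d\phi(a,b)\le\chi-\frac{\chi p^2}{18}+4\epsilon\sqrt{C_0}\,p\sqrt{\chi(1-\chi)}
\le\chi+72C_0\epsilon^2(1-\chi)=1 .
\]
Finally, $d\phi$ and $\omega$ have the same restriction to the curve.
\end{proof}

Together with Corollary~\ref{cor:cal}, this proves Remark~\ref{rem:curve}.

\begin{proof}[Proof of Theorem~\ref{th:free}]
Write $k+1=2m+j$ with $j\in\{0,1\}$. On $(\C^\nu)^m$ let $\phi_i$ be the form of Lemma~\ref{lem:lac} on the $i$th factor, and put
\[
\Phi=\frac1m\sum_i\phi_i\wedge\bigwedge_{l\ne i}d\phi_l .
\]
Then $d\Phi=\bigwedge_id\phi_i$ restricts to the volume form of the $m$-fold product $S_1^m$. By Lemma~\ref{lem:signs}, $\|d\Phi\|\le1$ and $\|\Phi\|\le A/\sqrt m$ on the polydisk.

Next we estimate mass. If $1\le l\le\nu$ and $|z|\ge1-2^{-l}$, the first $l$ coordinates of $\gamma(z)$ have modulus at least $\frac12$, so $|\gamma(z)|^2\ge l/4$. The image of $\{|z|\le1-2^{-l-1}\}$ has area at most $\pi\sum_{i\ge0}2^i\exp(-2^{i-l})\le C2^l$, and $\M(S_1)<\pi2^\nu$. Hence $\int e^{-4|x|^2}d\|S_1\|\le C\sum_l 2^le^{-l}\le C$. It follows that
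\[
\|S_1^m\|(B_r)\le C^me^{4r^2}.
\]

Given a large $\rho$, take $\nu>(\rho+1)^2$. By slicing there is $r\in(\rho,\rho+1)$ such that $S_0=S_1^m\rs B_r$ is integral, has its boundary in $\partial B_r$, and satisfies $\M(S_0)+\M(\partial S_0)\le C_ke^{5\rho^2}$. Let $T=\partial(S_0\times[-\rho,\rho]^j)$ and $\lambda=\sqrt m/(2A)$. By Corollary~\ref{cor:cal} the minimizer is unique and $0\in\spt S$. So $\mathcal R\ge\rho$. For large $\rho$ we have $\lambda^k\M(T)\le\Lambda:=e^{6\rho^2}$, and $\lambda^2\rho^2=m\log\Lambda/(24A^2)$. Since $m\ge(k+1)/3$, the theorem follows.
\end{proof}

\section{The Case of Fixed $n$: proof of Theorem~\ref{th:fixed}}\label{sec:fixed}

The disk $\gamma$ uses a new coordinate at each scale. In a fixed space the coordinates must be reused, and we need a different construction. We first find a periodic obstacle outside which $\omega$ has a bounded primitive. We then steer holomorphic disks through its complement to arbitrarily large distances. Finally, we show that on a product of sufficiently many such disks the calibration can be cut off before it meets the obstacle.

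\subsection*{The obstacle}

\begin{lem}\label{lem:obstacle}
The torus $\C^2/\Z^4$ contains a closed embedded totally real surface $\mathcal O$ whose Poincar\'e dual is $3[\omega]$.
\end{lem}

\begin{proof}
By the theorems of Lefschetz and Bertini, $3[\omega]$ is dual to a smooth connected complex curve $\mathcal C$. There is a nowhere vanishing complex $2$-form on $\mathcal C$ with integral zero. To get one, multiply a suitably weighted area form by $e^{iu}$, where the real function $u$ takes the values $0$, $2\pi/3$ and $4\pi/3$. By solving the Poisson equation, we can write this form as $d\sigma$ with $\sigma$ of type $(1,0)$. Since $dz_1$ and $dz_2$ have no common zero on $\mathcal C$, we have $\sigma=V_1\,dz_2-V_2\,dz_1$ for some smooth $V:\mathcal C\to\C^2$.

The pullback of $dz_1\wedge dz_2$ to $\mathcal C$ under $z\mapsto z+\epsilon V(z)$ is $\epsilon\,d\sigma+O(\epsilon^2)$. For small $\epsilon>0$ this map is an embedding and the pullback vanishes nowhere. So its image has no complex tangent line.
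\end{proof}

Translate so that $0\notin\mathcal O$. For $p\in\C^2$ let $\delta(p)$ be the distance to the periodic lift of $\mathcal O$. Because $\mathcal O$ is totally real, $\delta^2$ is smooth and strictly plurisubharmonic near it. Fix $\delta_0\in(0,\delta(0))$ so small that this holds on $\{\delta\le2\delta_0\}$, with no critical points off the surface. The dual class of $\mathcal O$ has a representative supported in any neighborhood of $\mathcal O$. Hence there is a smooth periodic $1$-form $\alpha^0$ on $\C^2$ with
\begin{equation}\label{eq:prim}
d\alpha^0=\omega\quad\text{on }\{\delta>\delta_0/4\}.
\end{equation}

\begin{lem}\label{lem:repel}
There are $0<\eta<\min\{1,\delta_0/4\}$ and smooth periodic maps $v_1,v_2:\C^2\to\C^2$, with $|v_1|+|v_2|\le1$, such that whenever $\delta(p)\ge\delta_0$,
\[
\delta\big(p+v_1(p)\zeta+v_2(p)\zeta^2\big)\ge
\begin{cases}\delta_0&\text{if }|\zeta|\le1,\\ \delta_0+10\eta&\text{if }|\zeta|=1.\end{cases}
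\]
\end{lem}

\begin{proof}
Let $b=\delta^2$. On the shell $\{\delta_0/2\le\delta\le2\delta_0\}$ put $v=(\partial_2b,-\partial_1b)$, and choose a smooth periodic $v'$ with $\partial b(v')=-\frac12\sum\partial_i\partial_jb\;v^iv^j$. Taylor's formula gives
\[
b(p+v\zeta+v'\zeta^2)=b(p)+|\zeta|^2\sum\partial_i\bar\partial_jb\;v^i\bar v^j+O(|\zeta|^3)\ge b(p)+c|\zeta|^2
\]
for $|\zeta|$ below a fixed constant. Take $v_1=\kappa v$ and $v_2=\kappa^2v'$, where $\kappa\ge0$ is a small periodic cutoff, supported in the shell and positive on $\{\delta=\delta_0\}$. These disks never decrease $\delta$, and their boundaries lie in $\{\delta>\delta_0\}$ when $\delta(p)\ge\delta_0$. Compactness of the torus provides $\eta$.
\end{proof}

\subsection*{The disks}

Fix an integer $N\ge(24/\eta)^2$, and let $E=(\C^2)^N$ with its Hermitian product $\langle\cdot,\cdot\rangle$. For $x=(p_1,\dots,p_N)$ put $|x|_\infty=\max|p_j|$ and $\delta(x)=\min\delta(p_j)$. Then $\delta$ is $1$-Lipschitz for $|\cdot|_\infty$.

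\begin{lem}\label{lem:disk}
There is a constant $C$ such that for all large $\rho$ there is a polynomial map $F:\C\to E$ with $F(0)=0$ and
\[
|F|\ge\rho\ \text{ on }\partial\D,\qquad
\delta(F)\ge\delta_0/2\ \text{ on }\D,\qquad
|F'|\le e^{C\rho^2}\ \text{ on }\D .
\]
\end{lem}

\begin{proof}
We repeatedly attach small disks along the boundary of the current disk. Let $e=N^{-1/2}((1,0),\dots,(1,0))$, and fix orthonormal vectors $u_1,u_2$ orthogonal to $e$. Progress will be measured by
\[
\Psi_s(x)=N\re\langle x,e\rangle+\psi_s(x),\qquad \psi_s(x)=\sqrt{s+|x|^2}.
\]
Its gradient $g_s(x)=Ne+x/\psi_s(x)$ always points nearly along $e$, which is spread evenly over the $N$ blocks. This lets us make the small disks tangent to the level sets of $\Psi_s$ while moving each block very little.

Put $\sigma=\eta^2/64$, and let $s_*\ge1$ be a large integer multiple of $\sigma$. We perform $3s_*/\sigma$ rounds of three steps each, so there are $L=9s_*/\sigma$ steps. The parameter $s$ starts at $4s_*$, is constant during each round, and is lowered by $\sigma$ after it. Step $l=0,\dots,L-1$ produces $F_{l+1}=F_l+G_{l+1}$, starting from $F_0=0$. Let $K\ge2$ be an integer. Below, constants $C$ may depend on $N$ and on Lemma~\ref{lem:repel}, but not on $K$, $l$ or $s_*$. We choose first $K$ and then $s_*$ large.

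Each $G_i$ will contain only powers of $z$ between $K^i/2$ and $5K^i/2$, and will satisfy $|G_i|\le C_0:=2(\sqrt N+12)$ on $\D$. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
|F_l'|\le5C_0K^l\quad\text{on }\D .
\end{equation}
At step $l$ write $x(t)=F_l(e^{it})=(p_1(t),\dots,p_N(t))$.

\smallskip
\emph{Choice of the small disks.} We choose $\Gamma(t,\zeta)=a_1(t)\zeta+a_2(t)\zeta^2$, periodic in $t$, with
\begin{equation}\label{eq:a}
|a_q|\le\sqrt N,\qquad|\langle a_q,e\rangle|\le5,\qquad\operatorname{Lip}a_q\le CK^l\qquad(q=1,2).
\end{equation}
In the second and third steps of a round we take $\Gamma=\eta u_1\zeta$ and $\Gamma=\eta u_2\zeta$. In the first step, the $j$th block of $a_q(t)$ is $v_q(p_j(t))e^{iq\theta_j(t)}$, with phases $\theta_j$ chosen as follows.

Let $c_j(t,\theta)\in\C^2$ consist of the first coordinates of $v_1(p_j(t))e^{i\theta}$ and $v_2(p_j(t))e^{2i\theta}$. Then $|c_j|\le1$, and $c_j$ has mean zero in $\theta$. For fixed $t$ we can therefore choose $\theta_1,\dots,\theta_N\in[0,2\pi]$ in turn so that each $c_j$ has nonpositive real inner product with the sum of its predecessors. All partial sums then have norm at most $\sqrt N$.

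By \eqref{eq:bern} we can divide the circle into at most $CK^l$ equal arcs on which each $c_j(\cdot,\theta)$ varies by at most $N^{-1/2}$. Make the choice above at each endpoint. Along each arc, pass linearly from the old phases to the new ones, one index at a time and in increasing order. Up to an error $\sqrt N$, the sum $\sum c_j$ then consists of an initial segment of the new sum, one further term, and a final segment of the old sum. Its norm is at most $4\sqrt N+1\le5\sqrt N$. This gives \eqref{eq:a}.

\smallskip
\emph{Definition of $G_{l+1}$.} With $g(t)=g_s(x(t))$, put
\[
b_q=a_q-\frac{\langle a_q,g\rangle}{\langle e,g\rangle}\,e,\qquad\text{so that}\quad\langle b_q(t),g(t)\rangle=0 .
\]
Since $|\langle e,g\rangle|\ge N-1$, we have $\operatorname{Lip}b_q\le CK^l$ and
\begin{equation}\label{eq:b}
|b_q-a_q|\le2|\langle a_q,e\rangle|+\frac{2|a_q|}N\le12,\qquad|b_q-a_q|_\infty\le\frac{12}{\sqrt N}\le\frac\eta2 .
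\end{equation}
Let $\mathcal J$ be a Jackson kernel: a nonnegative trigonometric polynomial of degree at most $K^{l+1}/2$, with integral one and $\int_{-\pi}^\pi|t|\mathcal J(t)\,dt\le CK^{-l-1}$. Define
\[
G_{l+1}(e^{it})=\sum_{q=1}^2(\mathcal J*b_q)(t)\,e^{iqK^{l+1}t}.
\]
This is a polynomial in $z=e^{it}$ of the required form, and
\begin{equation}\label{eq:jack}
|\mathcal J*b_q-b_q|\le C/K .
\end{equation}

\smallskip
\emph{The boundary avoids the obstacle.} By \eqref{eq:b} and \eqref{eq:jack}, for large $K$ the point $F_{l+1}(e^{it})$ is within $2\eta$ of $x(t)+\Gamma(t,e^{iK^{l+1}t})$ in the norm $|\cdot|_\infty$. Suppose $\delta\ge\delta_0$ on the boundary curve at the start of a round, as is true initially. By Lemma~\ref{lem:repel}, $\delta\ge\delta_0+8\eta$ after the first step. Each of the other two steps loses at most $3\eta$, so the hypothesis is restored. At every step we also have
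\begin{equation}\label{eq:safe}
\delta\big(x(t)+\Gamma(t,\zeta)\big)\ge\delta_0\qquad(|\zeta|\le1).
\end{equation}

\smallskip
\emph{The interior avoids the obstacle.} Let $F=F_L$ and $z=re^{it}$ with $r<1$. Let $l$ be the largest index in $\{0,\dots,L-1\}$ with $K^l(1-r)\le K^{-1/2}$, and put $l=-1$ if there is none. For $l+2\le i\le L$, the Schwarz lemma gives
\[
|G_i(z)|\le C_0r^{K^i/2}\le C_0\exp\big(-\tfrac12K^{i-l-3/2}\big).
\]
The sum of these terms is at most $CK^{-1/4}$. If $l=-1$, it follows that $F(z)$ is this close to the origin, where $\delta\ge\delta_0$.

If $l\ge0$, then $|F_l(z)-x(t)|\le CK^{-1/2}$ by \eqref{eq:bern}. The remaining term $G_{l+1}(z)$ is the Poisson integral of its boundary values. In that integral we replace $(\mathcal J*b_q)(t')$ by $b_q(t)$. Since $b_q$ is bounded and $CK^l$-Lipschitz, the pointwise error is at most $C/K+C(K^l|t-t'|)^{1/2}$. The Poisson integral of $|t-t'|^{1/2}$ is $O(\sqrt{1-r})$. Hence, with $\zeta=z^{K^{l+1}}$,
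\[
\big|F(z)-x(t)-b_1(t)\zeta-b_2(t)\zeta^2\big|\le CK^{-1/4}.
\]
Using \eqref{eq:b} and \eqref{eq:safe}, we find in both cases that $\delta(F(z))\ge\delta_0-2\eta\ge\delta_0/2$ for large $K$.

\smallskip
\emph{The boundary moves outward.} Fix $t$, and write $x=x(t)$ and $G=G_{l+1}(e^{it})$. In $E\times\R$ put $\hat x=(x,\sqrt s)$, so that $|\hat x|=\psi_s(x)$. Let $G^\perp$ be the component of $(G,0)$ orthogonal to the real line through $\hat x$. For $s\ge C_0^2$, expanding the norm gives
\begin{equation}\label{eq:gain}
\Psi_s(x+G)-\Psi_s(x)\ge\re\langle G,g(t)\rangle+\frac{|G^\perp|^2}{4\psi_s(x)} .
\end{equation}
The first term on the right is small. Indeed, $\langle b_q(t'),g(t)\rangle=\langle b_q(t'),g(t)-g(t')\rangle$, and $|g(t)-g(t')|\le2|x(t)-x(t')|/\psi_s(x)$. Integrating against $\mathcal J(t-t')$ and using \eqref{eq:bern}, we get
\begin{equation}\label{eq:loss}
|\langle G,g(t)\rangle|\le\frac{C}{K\psi_s(x)} .
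\end{equation}

During one round, $x$ moves by at most $3C_0$. So for large $s_*$ the value of $\psi_s(x)$ changes by a factor of at most $2$, and $\hat x/|\hat x|$ changes by at most $C/\sqrt{s_*}$. At the start of the round, one of the two vectors $u_i$ satisfies $|\langle u_i,x\rangle|\le\psi_s(x)/\sqrt2$. In the step that uses this vector, \eqref{eq:b} and \eqref{eq:jack} give
\[
|G^\perp|\ge\frac\eta{\sqrt2}-\frac{2\eta}N-\frac CK-\frac C{\sqrt{s_*}}\ge\frac\eta2 .
\]
Let $x'$ be the position at the end of the round. By \eqref{eq:gain} and \eqref{eq:loss}, the round increases $\Psi_s$ by at least
\[
\frac{\eta^2/32-C/K}{\psi_s(x')}\ge\frac\sigma{\psi_s(x')}\ge\Psi_s(x')-\Psi_{s-\sigma}(x').
\]
So each round pays for the decrease of $s$ that follows it. At the end, for every $t$,
\[
2\sqrt{s_*}=\Psi_{4s_*}(0)\le\Psi_{s_*}(F(e^{it}))\le(N+1)|F(e^{it})|+\sqrt{s_*}.
\]
Take $s_*$ to be the least multiple of $\sigma$ with $s_*\ge(N+1)^2\rho^2$. Then $|F|\ge\rho$ on $\partial\D$ and $L\le C\rho^2$. Since $K$ does not depend on $\rho$, \eqref{eq:bern} gives the bound on $F'$.
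\end{proof}

\subsection*{The calibration}

On $E^m$, a subscript $i$ denotes pullback from the $i$th factor, and $\Theta=\omega_1\wedge\dots\wedge\omega_m$.

\begin{lem}\label{lem:product}
For sufficiently large $m$, there is a smooth periodic $(2m-1)$-form $\phi$ on $E^m$ such that $\|d\phi\|\le1$ everywhere and $d\phi=\Theta$ on $\{\delta\ge\delta_0/2\}^m$.
\end{lem}

\begin{proof}
Let $\alpha$ be the sum of the copies of $\alpha^0$ on the $N$ blocks of $E$, and let $A_0=\max|\alpha|$. Choose a smooth periodic function $f$ on $E$, equal to $\pi/2$ on $\{\delta\ge\delta_0/2\}$ and to $0$ on $\{\delta\le\delta_0/3\}$. Put $\chi=\sin^2f$. By \eqref{eq:prim}, $d\alpha=\omega$ wherever $\chi\ne0$. With $c=1/(m-1)$, define
\[
\phi=\frac1m\sum_i\chi_i\alpha_i\wedge\bigwedge_{j\ne i}\big(\chi_j\omega_j-c\,d\chi_j\wedge\alpha_j\big).
\]
This form vanishes wherever some $\chi_j$ does. By continuity, it suffices to estimate $d\phi$ where all the $\chi_j$ are positive.

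There put $\gamma_j=d\chi_j/\chi_j$, $\gamma=\sum\gamma_j$ and $\beta_j=\omega_j-c\,\gamma_j\wedge\alpha_j$. We have
\[
d(\chi_j\beta_j)=(1+c)\,\gamma_j\wedge\chi_j\beta_j,\qquad
d(\chi_i\alpha_i)=\chi_i\big(\beta_i+(1+c)\,\gamma_i\wedge\alpha_i\big).
\]
Since $(1+c)/m=c$ and $\gamma\wedge\gamma=0$, it follows that
\begin{align}
d\phi&=\Big(\prod_j\chi_j\Big)\frac1m\sum_i\big(\beta_i+(1+c)\,\gamma\wedge\alpha_i\big)\wedge\bigwedge_{j\ne i}\beta_j\notag\\
&=\Big(\prod_j\chi_j\Big)\bigwedge_i\big(\omega_i+c\,(\gamma-\gamma_i)\wedge\alpha_i\big).\label{eq:dphi}
\end{align}
In particular $d\phi=\Theta$ where all $\chi_j=1$.

Define the vector $W_i$ in the $i$th factor by $\omega_i(W_i,\cdot)=\alpha_i$, and let $W=\sum W_i$. Then \eqref{eq:dphi} says that
\[
d\phi=\Big(\prod_j\chi_j\Big)(I+B)^*\Theta,\qquad B=c\,W\otimes\gamma-c\sum_iW_i\otimes\gamma_i .
\]
The linear map $B$ has zero diagonal blocks, which is the reason for our choice of $\phi$. Put $y_i=cA_0\sqrt m\,|\gamma_i|$ and $y^2=\sum y_i^2$. We claim that
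\begin{equation}\label{eq:claim}
\|(I+B)^*\Theta\|\le\prod_i(1+28y_i^2).
\end{equation}

We have written $B$ as a sum of $m+1$ rank one maps $u\otimes v$, with norms at most $y$, $y_1/\sqrt m,\dots,y_m/\sqrt m$. The sum $\kappa$ of their norms is at most $2y$. Let $\xi$ be a unit simple $2m$-vector. Its image under $I+B$ is a sum, over all subsets of these maps, of terms
\[
u_1\wedge\dots\wedge u_q\wedge\iota_{v_q}\cdots\iota_{v_1}\xi .
\]
Each term is simple and has norm at most $\prod|u_a||v_a|$. If $y\ge1$, this already gives
\[
(I+B)^*\Theta(\xi)\le(1+y)\prod_i\Big(1+\frac{y_i}{\sqrt m}\Big)
\le2y\Big(1+\frac1m\Big)^{m/2}\prod_i(1+y_i^2)^{1/2}\le\prod_i(1+11y_i^2).
\]

Suppose $y\le1$. The terms with $q\ge2$ contribute at most $e^\kappa-1-\kappa\le2\kappa^2$. Let $P$ be the projection onto the plane of $\xi$, and put $h=\sqrt{1-\Theta(\xi)^2}$. For a term with $q=1$,
\[
u\wedge\iota_v\xi=v(Pu)\,\xi+\xi',\qquad\xi'=(u-Pu)\wedge\iota_v\xi .
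\]
The vector $\xi'$ is orthogonal to $\xi$, and all linear combinations of $\xi$ and $\xi'$ are simple. Since $\|\Theta\|\le1$, it follows that $|\Theta(\xi')|\le h|u||v|$. So the terms with $q=1$ contribute at most $|\tr PB|+\kappa h$. Because $B$ has zero diagonal blocks, $\E\,D_tBD_t=0$. Lemma~\ref{lem:signs}(2) then gives
\[
|\tr PB|=\big|\E\tr\big((P-D_tPD_t)B\big)\big|\le2\kappa h .
\]
Altogether,
\[
(I+B)^*\Theta(\xi)\le\Theta(\xi)+3\kappa h+2\kappa^2\le\sqrt{1+9\kappa^2}+2\kappa^2\le1+28y^2 .
\]
This proves \eqref{eq:claim}.

Finally, $\chi_i|\gamma_i|^2=4(1-\chi_i)|df_i|^2$. Choose $m$ so large that
\[
\frac{112\,m}{(m-1)^2}\,A_0^2\max|df|^2\le1 .
\]
Then $\chi_i(1+28y_i^2)\le1$ for each $i$, and so $\|d\phi\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Fix $m$ and $\phi$ from Lemma~\ref{lem:product}. Neither depends on $\rho$. Take $F$ from Lemma~\ref{lem:disk}, and put $S_0=(F\times\dots\times F)_\#[\D^m]$. This current is algebraic, and $d\phi=\Theta$ restricts to its volume form. The periodic form $\phi$ is bounded. After a fixed dilation, and after renaming $\rho$, we have $\|\phi\|\le\frac14$, $\|d\phi\|\le1$, $S_0(d\phi)=\M(S_0)$, and
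\[
0\in\spt S_0,\qquad B_\rho\cap\spt\partial S_0=\emptyset,\qquad\M(S_0)+\M(\partial S_0)\le e^{C\rho^2}.
\]
Take $\lambda=1$, $k_0=2m+1$ and $q_0=4Nm-2m+1$. The examples below have codimension $q_0$. Larger codimensions follow from the observation at the end of Section~\ref{sec:cal}.

For the first assertion, let $T=\partial(S_0\times[-\rho,\rho]^{k+1-2m})$. By Corollary~\ref{cor:cal} the minimizer is unique and $\mathcal R\ge\rho$. For large $\rho$ we have $\M(T)\le\Lambda:=e^{2C\rho^2}$, as required.

For the second assertion we cut a hole in the filling. On $\R^2$, with polar coordinates $(r,\theta)$ and area form $dA$, put
\[
\vartheta=\frac{2r^2}{1+r^2}\,d\theta,\qquad u=1-\frac4{(1+r^2)^2}.
\]
The form $\vartheta$ is smooth and $d\vartheta+u\,dA=dA$. Moreover $|\vartheta|\le1$, with equality only at $r=1$, and $u^2\le9(1-|\vartheta|^2)$. Let $j=k-2m-1$. On $E^m\times\R^2\times\R^j$ define
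\[
\Phi=(d\phi\wedge\vartheta+u\,\phi\wedge dA)\wedge dy,\qquad d\Phi=d\phi\wedge dA\wedge dy .
\]
We can write $\Phi=(|\vartheta|\,d\phi+u\,\phi\wedge dr)\wedge r\,d\theta\wedge dy$. A $2m$-plane in $E^m\times\R\partial_r$ has an orthonormal basis with all but one vector in $E^m$. Evaluating the first factor on such a basis gives $\|\Phi\|^2\le|\vartheta|^2+u^2/16$. So $\|\Phi\|\le1$, with strict inequality where $r\ne1$. Also $\|d\Phi\|\le1$.

Let $\Sigma=\{1<r<\rho+1\}$, let $\Gamma$ be the counterclockwise unit circle, and let $Q=[-\rho,\rho]^j$. Put
\[
S=S_0\times[\Sigma]\times[Q],\qquad X=S_0\times[\Gamma]\times[Q],\qquad T=X+\partial S .
\]
The current $X$ cancels the inner boundary of $S$. Hence the points of $\{0\}\times\Gamma\times\{0\}\subset\spt X$ are at distance at least $\rho$ from $\spt T$. Again $\M(T)\le e^{2C\rho^2}$ for large $\rho$.

We have $T(\Phi)=\M(X)+\M(S)$. So $(X,S)$ is a minimizer, and every minimizer $(X',S')$, real or integral, satisfies $X'(\Phi)=\M(X')$ and $S'(d\Phi)=\M(S')$. The first equality forces $\spt X'\subset\{r=1\}$. Therefore $S'$ and $S$ have slices with the same boundary over almost every point of $\R^2\times\R^j$. By Stokes' theorem on these slices, $\M(S')=S'(d\Phi)=S(d\Phi)=\M(S)$. Lemma~\ref{lem:unique} gives $S'=S$, and so $X'=X$.
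\end{proof}

\section{Discussion}\label{sec:disc}

Our results separate two facts that are proved together in \cite{V}. One is that a minimizer can enter an empty ball only if its mass there grows at a Gaussian rate. This holds in every codimension. The other is that such growth is impossible. This holds for sets and for chains modulo $p$, but Theorem~\ref{th:fixed} shows that it fails for oriented shapes in general.

The closest precedent for Lemma~\ref{lem:gauss} is due to Bessa, Gimeno and Polymerakis \cite{BGP}. They use the test function $r^2-|x|^2$ to bound the bottom of the essential spectrum of a proper minimal submanifold by its Gaussian volume growth. In our setting the deletion inequality \eqref{eq:cut} takes the place of a spectral gap, and the surface $S$ has the free boundary $X$. The mass bound in the proof of Theorem~\ref{th:modp} adapts the a priori bounds for area minimizers modulo $p$ found in F.~Morgan's paper \cite{Mo}.

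Several ideas in the examples also come from elsewhere. Cutting off the primitive of a calibration is the method of Lawlor's vanishing calibrations \cite{L}. Tang and Zhang \cite{TZ} used that method to show that cones over certain products of high dimension are minimizing. Lemma~\ref{lem:obstacle} is a case of the Eliashberg--Harlamov cancellation of complex points (see \cite{Fo}), for which we have given a direct proof. Pushing a holomorphic disk outward by attaching small disks along its boundary is the technique of Forstneri\v c and Globevnik \cite{FG}, and the choice of phases is the usual greedy balancing of vectors. Lemma~\ref{lem:disk} adds the periodic obstacle and a frequency ratio $K$ independent of $\rho$. The latter is what makes Theorem~\ref{th:fixed} match Theorem~\ref{th:upper}.

We have not determined every pair $(k,n)$ for which the range is bounded independently of $T$. The integers $k_0$ and $q_0$ given by our proof are large, and for curves in $\R^3$ the question is open. Remark~\ref{rem:curve} shows that any bound for curves in $\R^n$ must be at least of order $\sqrt n/\lambda$. We also do not know whether the coefficient $2(k+1)$ in Theorem~\ref{th:upper} is optimal, or whether the last assertion of Theorem~\ref{th:fixed} holds with $T$ a cycle.

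\end{document}
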